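# EXACT THRESHOLDS FOR STABILIZED CROSS-VALIDATION OVER CLASSES OF ERROR LAWS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Stabilized cross-validation (SCV) tunes the Smoothness-Penalized Deconvolution estimator by using $n$ observations to estimate the risk at a smaller sample size $m$, and $m\approx\sqrt n$ has been recommended. We ask that SCV select an asymptotically optimal penalty for sample size $m$, in probability, for every square-integrable target and every error law in a class, and we determine exactly how fast $m$ may grow. The error characteristic function is assumed non-zero almost everywhere. For the class in which its modulus is non-increasing on $[0,\infty)$, the condition $m=O(\sqrt n)$ is necessary and sufficient. For errors with a finite $p$th moment, $p>1/2$, the condition is $m=O(n^{(4p-2)/(6p-1)})$, so $\sqrt n$ is valid exactly when $p\ge3/2$. Under both assumptions the condition is $m=O(n^{4p/(6p+1)})$, and under neither, no sequence $m\to\infty$ is valid. For each sequence above a threshold we construct an error law and a target on which SCV fails, along a subsequence, with probability tending to one. A slightly biased version of the criterion is valid for all these error laws when $m\log m=o(n)$.

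*Key words and phrases:* Cross-validation, deconvolution, lower bound, penalty parameter, Remez inequality, unbiased risk estimation.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent copies of $Y=X+E$, where $X$ has an unknown pdf $f$ and the independent error $E$ has a known pdf $g$. Write $h=g*f$ for the pdf of $Y$. The Smoothness-Penalized Deconvolution (SPeD) estimator of $f$ (Yang et al., 2020; Kent and Ruppert, 2024) requires a penalty parameter $\alpha$, which ordinary cross-validation chooses badly in simulations.

In Kent (2024), the author proposes *stabilized cross-validation* (SCV). All $n$ observations are used to estimate without bias, up to a constant, the mean integrated squared error (MISE) at a smaller sample size $m$. The minimizer is then rescaled to size $n$, following Hall (1990). Related devices for error-free data appear in Marron (1987) and Wang and Lindsay (2015).

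Kent proves that the minimizer is asymptotically optimal for size $m$ if $n(r_mb_m)^2$ grows like a power of $n$, where $r_m$ and $b_m$ are the orders of the optimal MISE and the optimal penalty. For normal and Cauchy errors he works this out as $m=n^{(1-\delta)/2}$, and he reports that $m=\sqrt n$ does equally well in practice. The proof uses only a uniform bound on the kernel of a U-statistic, so one might expect the square root to be an artifact of the proof.

We show that the square root is the exact answer over a natural class containing both of his examples, and we find the exact answer over three other kinds of class. Let $\tilde g$ be the Fourier transform of $g$, assumed non-zero almost everywhere. SCV is asymptotically optimal for size $m$, for every square-integrable $f$ and every $g$ in the class, if and only if $m=O(n^\gamma)$ with $\gamma$ as in Table 1.

| | $\lvert\tilde g\rvert$ non-increasing on $[0,\infty)$ | no shape condition |
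|---|---|---|
| no moment condition | $\mathcal G_0^\downarrow:\ \gamma=\dfrac12$ | $\mathcal G_0:\ \gamma=0$ |
| $\mathbb E\lvert E\rvert^p<\infty$, $p>\frac12$ | $\mathcal G_p^\downarrow:\ \gamma=\dfrac{4p}{6p+1}$ | $\mathcal G_p:\ \gamma=\dfrac{4p-2}{6p-1}$ |

**Table 1.** Four classes of error laws and their exponents.

The positive half assumes no smoothness of $f$ and no rate of decay for $\tilde g$. The negative half holds even if we are told the optimal penalty up to a fixed factor, however close to one. The thresholds are worst cases over a class: an individual error law may tolerate a larger $m$, and our counterexamples depend on the sequence $m$ and fail along a subsequence.

Without measurement error, cross-validation of a kernel estimator is asymptotically optimal for every bounded density (Stone, 1984). For deconvolution it is studied in Stefanski and Carroll (1990), Hesse (1999), and Youndjé and Wells (2008). In Hall and Meister (2007, Theorem 4.4), the authors prove its optimality for a ridge estimator close to SPeD, under two-sided polynomial bounds on $|\tilde g|$ that allow certain periodic zeros.

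The mechanism behind our lower bounds is known in Gaussian sequence models. There the noise in an unbiased risk estimate can exceed the variance of the estimator being tuned (Cavalier and Golubev, 2006). In Golubev (2010), the author points out that the slowly decaying Tikhonov filter is especially exposed to this, and suggests filters that decay faster. In a sequence model the singular values are arbitrary, whereas here they come from a characteristic function. Our task is to find how large the noise can be under that constraint. The upper bound under moment conditions comes from the Remez inequality, and the examples are mixtures of densities whose Fourier transforms fall to zero as steeply as their moments allow.

### 1.1 The Estimator

We write $\tilde u(t)=\int e^{-itx}u(x)\,dx$, $\tilde P_n(t)=\frac1n\sum_je^{-itY_j}$, and $\|\cdot\|$ for the $L_2$ norm. Throughout, $\|f\|<\infty$, $\tilde g\neq0$ almost everywhere, and the order $\nu\ge1$ of the penalty is a fixed integer. Put
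$$
s_\alpha(t)=\sqrt\alpha\,|t|^\nu,\qquad D_\alpha=|\tilde g|^2+s_\alpha^2,\qquad \rho_\alpha=|\tilde g|^2/D_\alpha .
$$

**Definition 1.** The SPeD estimator $f_n^\alpha$ has Fourier transform $\overline{\tilde g}\,\tilde P_n/D_\alpha$.

Define
$$
V(\alpha)=\frac1{2\pi}\int\frac{|\tilde g|^2}{D_\alpha^2},\qquad B(\alpha)=\frac1{2\pi}\int(1-\rho_\alpha)^2|\tilde f|^2,\qquad \bar M(\alpha,m)=B(\alpha)+\frac{V(\alpha)}m .
$$
By Plancherel's identity, the MISE at sample size $m$ is
$$
M(\alpha,m)=\mathbb E\|f_m^\alpha-f\|^2=\bar M(\alpha,m)-\frac1{2\pi m}\int\rho_\alpha^2|\tilde f|^2\ \ge\ B(\alpha).
$$

**Proposition 1.** *These functions have the following properties.*

(i) *$V$ is convex and decreases strictly from $\infty$ to $0$, $\alpha^2V(\alpha)$ is non-decreasing, and*
$$-\alpha V'(\alpha)=\frac1\pi\int\frac{s_\alpha^2|\tilde g|^2}{D_\alpha^3}\le2V(\alpha).$$
*$B$ is positive and increases from $0$ to $\|f\|^2$, and $B(\alpha)/\alpha^2$ is non-increasing.*

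(ii) *As $m\to\infty$, $\Lambda_m=m\inf_\alpha\bar M(\alpha,m)\to\infty$, and $M/\bar M\to1$ uniformly in $\alpha$.*

(iii) *For large $m$, $M(\cdot,m)$ has a minimizer $\alpha_m^*\in(0,\infty)$. Any choice of minimizers satisfies $\alpha_m^*\to0$ and $V(\alpha_m^*)=o(m)$.*

*Proof.* **Part (i):** Since $\tilde g$ is continuous and $\tilde g(0)=1$, we have $D_\alpha(t)\ge c_\alpha(1+t^{2\nu})$. Each claim follows from the corresponding property of the integrand, by monotone or dominated convergence.

**Part (ii):** For every $a>0$ we have $\Lambda_m\ge\min\{V(a),mB(a)\}$, so $\Lambda_m\to\infty$. Also $0\le\bar M-M\le\|f\|^2/m$.

**Part (iii):** $M(\cdot,m)$ is continuous, with limits $\infty$ at $0$ and $\|f\|^2$ at $\infty$, and its infimum tends to $0$ as $m\to\infty$. So a minimizer exists for large $m$, and $\bar M(\alpha_m^*,m)\to0$. ∎

## 2. Cross-Validation at a Smaller Sample Size

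### 2.1 The Stabilized Criterion

Let $Q_n(t)=\frac1{n(n-1)}\sum_{j\ne k}e^{-it(Y_j-Y_k)}$. In Fourier form, the criterion of Kent (2024, Definition 5) is as follows.

**Definition 2.** The *stabilized cross-validation criterion* is
$$
\operatorname{SCV}_n(\alpha,m)=\frac{V(\alpha)}m+\frac1{2\pi}\int\theta_\alpha Q_n,\qquad \theta_\alpha=\frac{(1-1/m)\rho_\alpha-2}{D_\alpha}.
$$

Its expectation is $R(\alpha,m)=M(\alpha,m)-\|f\|^2$. From now on $m=m_n$ is a non-random integer sequence with $m\le n$ and $m\to\infty$.

**Definition 3.** The sequence $m$ is *valid* for a class $\mathcal G$ if the following holds for every $g\in\mathcal G$, every square-integrable pdf $f$, and all $0<\lambda<1<\mu$. Any minimizer $\alpha_m'$ of $\operatorname{SCV}_n(\cdot,m)$ over $[\lambda\alpha_m^*,\mu\alpha_m^*]$ satisfies
$$
\frac{M(\alpha_m',m)}{M(\alpha_m^*,m)}\to1\quad\text{in probability.}\tag{2.1}
$$

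This is the first conclusion of Kent's Corollary 1, in probability, with $b_m=\alpha_m^*$ and $r_m=M(\alpha_m^*,m)$. Our positive results also hold on search sets that do not depend on $f$.

### 2.2 The Error in the Criterion

Let $Z_n=\tilde P_n-\tilde h$ and
$$
\Delta_n(t)=\frac1{n(n-1)}\sum_{j\ne k}\big(e^{-itY_j}-\tilde h(t)\big)\overline{\big(e^{-itY_k}-\tilde h(t)\big)} .
$$
Then $\Delta_n$ is real and even, $\mathbb E|Z_n(t)|^2\le1/n$, and $\mathbb E\Delta_n(t)^2\le4/n^2$. The Hoeffding decomposition (see Lee, 1990) of the error $e_n(\alpha)=\operatorname{SCV}_n(\alpha,m)-R(\alpha,m)$ is
$$
e_n=L_n+U_n,\qquad L_n(\alpha)=\frac1\pi\int\theta_\alpha\operatorname{Re}\big(\overline{\tilde h}Z_n\big),\qquad U_n(\alpha)=\frac1{2\pi}\int\theta_\alpha\Delta_n .\tag{2.2}
$$

The following picture guides the proofs. Suppose $|\tilde g|$ drops far below $s_\alpha$ at frequency $T$, and let $\delta=s_\alpha(T)$. Higher frequencies add almost nothing to the variance of the estimator. They still enter the criterion, with weight $\theta_\alpha\approx-2/s_\alpha^2$, and they make $U_n$ of order $T^{1/2}/(n\delta^2)$. This must be compared with $V/m$.

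We will see that $T=O(V)$. A $p$th moment forces $\delta^{-2}=o(V^q)$, where
$$
q=\frac{2p}{2p-1},
$$
and monotonicity of $|\tilde g|$ forces $\delta^{-2}=O(m)$ at the optimal penalty. These constraints produce Table 1, in which $1/\gamma=q+\frac12$ for $\mathcal G_p$ and $1/\gamma=2-\frac1{2q}$ for $\mathcal G_p^\downarrow$.

The same picture suggests dropping the offending frequencies from the criterion while leaving the estimator unchanged.

**Definition 4.** For $K\ge2$, the *truncated criterion* $\operatorname{SCV}^K_n(\alpha,m)$ is obtained from Definition 2 by replacing $\theta_\alpha$ with $\theta_\alpha\mathbf 1\{\rho_\alpha\ge1/K\}$.

## 3. Theory for the Choice of $m$

**Theorem 1.** *Let $\mathcal G$ be any class in Table 1, with exponent $\gamma$. The sequence $m$ is valid for $\mathcal G$ if and only if $m=O(n^\gamma)$. In particular, no sequence $m\to\infty$ is valid for $\mathcal G_0$.*

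Each direction holds in a stronger form. For sufficiency, let $d(\alpha)=\min_tD_\alpha(t)$ and define
$$
\mathcal A_m=\{\alpha:1\le V(\alpha)\le m\},\qquad \mathcal A_m^\kappa=\{\alpha\in\mathcal A_m:m\,d(\alpha)\ge\kappa\}.
$$
These are compact intervals that can be computed from $g$.

**Theorem 2.** *Let $g$ belong to $\mathcal G_p$, $\mathcal G_0^\downarrow$ or $\mathcal G_p^\downarrow$, and let $m=O(n^\gamma)$ for the exponent of that class. Put $\mathcal A=\mathcal A_m$ for $\mathcal G_p$, and $\mathcal A=\mathcal A_m^\kappa$ with any fixed $\kappa>0$ for the two monotone classes. Then the following hold for every square-integrable pdf $f$.*

(i) *In probability,*
$$
\sup_{\alpha_1,\alpha_2\in\mathcal A}\frac{|e_n(\alpha_1)-e_n(\alpha_2)|}{M(\alpha_1,m)+M(\alpha_2,m)}\to0 .\tag{3.1}
$$
*If $m=O(n^{\gamma'})$ for some $\gamma'<\gamma$, the convergence holds with probability 1.*

(ii) *If also $m=O(\sqrt n)$, then $\sup_{\alpha\in\mathcal A}|e_n(\alpha)|/M(\alpha,m)\to0$ in probability.*

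(iii) *Fix $0<\lambda<1<\mu$. For large $m$, $\mathcal A$ contains $[\lambda\alpha_m^*,\mu\alpha_m^*]$. For the monotone classes we assume here that $\kappa\le\lambda\kappa_0$, where $\kappa_0=\kappa_0(g,\nu)$ is the explicit constant of Lemma 3.*

**Corollary 1.** *Under the assumptions of Theorem 2, (2.1) holds for any minimizer of $\operatorname{SCV}_n(\cdot,m)$ over any closed subset of $\mathcal A$ containing $\alpha_m^*$. If $m=O(n^{\gamma'})$ with $\gamma'<\gamma$, the convergence holds with probability 1.*

Above the threshold, the criterion can lose all information about where the optimum lies within the window.

**Theorem 3.** *Let $\mathcal G$ be any class in Table 1, and suppose $\limsup m/n^\gamma=\infty$. There are a symmetric $g\in\mathcal G$ with $\tilde g>0$ everywhere, a bounded pdf $f$, a constant $c>0$, and a subsequence of sample sizes along which the following hold for all $0<\lambda<1<\mu$.*

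(i) *If $\alpha_m'$ minimizes $\operatorname{SCV}_n(\cdot,m)$ over $[\lambda\alpha_m^*,\mu\alpha_m^*]$, then $\alpha_m'/\alpha_m^*$ converges in distribution to the law with mass $\frac12$ at each of $\lambda$ and $\mu$.*

(ii) *If $\alpha_m'$ minimizes it over any compact set containing that interval, then with probability tending to one,*
$$
M(\alpha_m',m)\ge\big(1+c\min\{1-\lambda,\mu-1\}^2\big)M(\alpha_m^*,m).
$$

*For $\mathcal G=\mathcal G_0^\downarrow$ we may also take $|\tilde f(t)|,|\tilde g(t)|\le e^{-t^2}$ for $|t|>1$.*

By the last sentence, the threshold $\sqrt n$ for $\mathcal G_0^\downarrow$ is unchanged if $f$ and $g$ are assumed to have square-integrable derivatives of all orders. The thresholds do disappear if we accept a small bias.

**Proposition 2.** *Let $g\in\mathcal G_0$, let $K=K_n\to\infty$, and suppose $Km\log m=o(n)$. Then for every square-integrable pdf $f$, (3.1) holds in probability with $\mathcal A=\mathcal A_m$ and $e_n=\operatorname{SCV}_n^K-R$. Consequently, (2.1) holds for any $\alpha_m'$ that minimizes $\operatorname{SCV}_n^K(\cdot,m)$ over $\mathcal A_m$ to within $1/m$.*

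**Remark 1** (Other unbiased criteria). The proof of Proposition 4 in Kent (2024) identifies SCV as the only symmetric statistic that is unbiased for $R(\alpha,m)$ for all $f$. For bounded statistics and zero-free $\tilde g$, the Fourier step of that proof is Wiener's Tauberian theorem. Our examples have $\tilde g>0$, so no other bounded symmetric unbiased criterion is available for them.

**Remark 2** (Rescaling). The positive results concern the risk at size $m$, as Kent's do. They do not address the choice of the factor that carries $\alpha_m'$ to size $n$. Theorem 3(i) does pass to size $n$: even with the exact factor $\alpha_n^*/\alpha_m^*$, the rescaled penalty is asymptotically $\lambda\alpha_n^*$ or $\mu\alpha_n^*$.

**Example 1** (Familiar errors). Normal, Cauchy, Laplace, gamma and Student errors lie in $\mathcal G_0^\downarrow$, so $m=\lfloor\sqrt n\rfloor$ is valid for them. Errors with all moments, including uniform errors, allow $m=O(n^{\gamma'})$ for every $\gamma'<2/3$. Cauchy errors lie in $\mathcal G_p^\downarrow$ for $1/2<p<1$, and so allow every $\gamma'<4/7$.

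**Example 2** (Moments alone). For errors with finite variance the exponent is $6/11$. For errors with finite mean it is $2/5$, so the recommended choice $m\approx n^{1/2-10^{-3}}$ fails for some such error law. The exponent for $\mathcal G_p$ is at least $1/2$ exactly when $p\ge3/2$.

## 4. Appendix

### 4.1 Proofs of Results

The letters $c$ and $C$ denote positive constants that may change from line to line.

*Proof of Theorem 2.* **Part (i):** Let $W_n(\alpha)=\frac1{2\pi}\int|\tilde g|^2D_\alpha^{-2}|Z_n|^2$. This is non-increasing in $\alpha$, and $\mathbb EW_n(\alpha)\le V(\alpha)/n$. Since $\theta_\alpha|\tilde g|^2=(1-\rho_\alpha)^2-1-\rho_\alpha^2/m$, for $\alpha_1\le\alpha_2$ we have
$$
|\theta_{\alpha_1}-\theta_{\alpha_2}|\,|\tilde g|^2\le\rho_{\alpha_1}\{2(1-\rho_{\alpha_2})+1/m\}.\tag{4.1}
$$
The Cauchy–Schwarz inequality then gives
$$
|L_n(\alpha_1)-L_n(\alpha_2)|\le W_n(\alpha_1)^{1/2}\{4B(\alpha_2)^{1/2}+2\|f\|/m\}.\tag{4.2}
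$$
This is the usual treatment of cross terms for ordered smoothers (cf. Golubev, 2010, Lemma 5), and it holds for every $g$.

Take $m$ large enough that $V^{-1}(1)\in\mathcal A$. For $0\le j\le J=\lceil\log_2m\rceil$, let $a_j=\min\{\alpha\in\mathcal A:V(\alpha)\le2^j\}$. With the envelope $\bar U_n$ of Lemma 1, set
$$
\Gamma_n=m\sum_{j=0}^J\frac{\bar U_n(a_j)+W_n(a_j)}{\max(2^j,\Lambda_m)} .
$$
If $\alpha\in\mathcal A$ and $2^{j-1}<V(\alpha)\le2^j$, then $\alpha\ge a_j$ and $m\bar M(\alpha,m)\ge\frac12\max(2^j,\Lambda_m)$. Hence
$$
|U_n(\alpha)|+W_n(\alpha)\le2\Gamma_n\bar M(\alpha,m)\qquad(\alpha\in\mathcal A).\tag{4.3}
$$
Also $1/m\le\bar M^{1/2}$ on $\mathcal A$. By (4.2), (4.3) and Proposition 1(ii), the supremum in (3.1) is at most $C(\Gamma_n+\Gamma_n^{1/2})$.

Fix $\eta\in(0,1]$. Lemmas 1 and 2 give
$$
n\,\mathbb E\{\bar U_n(a_j)+W_n(a_j)\}\le C2^j+C2^{j/2}\times
\begin{cases}
C_\eta+\eta2^{jq}&\text{for }\mathcal G_p,\\
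m&\text{for }\mathcal G_0^\downarrow,\\
C_\eta+\min(\eta2^{jq},m)&\text{for }\mathcal G_p^\downarrow,
\end{cases}
$$
with $C$ independent of $\eta$. In the monotone cases we used $\delta^{-2}\le2/d(a_j)\le2m/\kappa$. If $a_j$ exceeds the constant $\alpha_0$ of Lemma 2, the bound holds because $\mathbb E\bar U_n(a_j)\le\mathbb E\bar U_n(\alpha_0)\le C/n$. Summing the geometric series,
$$
\mathbb E\Gamma_n\le\frac{Cm(\log m+C_\eta)}n+\frac Cn\times
\begin{cases}
\eta\,m^{q+1/2}&\text{for }\mathcal G_p,\\
\Lambda_m^{-1/2}m^2&\text{for }\mathcal G_0^\downarrow,\\
\eta^{1/(2q)}m^{2-1/(2q)}&\text{for }\mathcal G_p^\downarrow.
\end{cases}
$$
In the last case the sum is split at $\eta2^{jq}=m$. In each case the power of $m$ is $m^{1/\gamma}=O(n)$. Letting $n\to\infty$ and then $\eta\to0$ shows that $\mathbb E\Gamma_n\to0$.

For the almost sure claim, let $\Gamma_n'(m)\ge\Gamma_n$ be the same sum with denominators $2^j$. It is non-decreasing in $m$, and the calculation above gives $\mathbb E\Gamma_n'(m)\le Cm^{1/\gamma}/n$. U-statistics are reverse martingales in $n$ (Lee, 1990), so for fixed $m$, $\Gamma_n'(m)$ is a non-negative reverse submartingale. With $\bar m_N=\max_{n\le2N}m_n$, Doob's inequality gives
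$$
\mathbb P\Big(\max_{N\le n\le2N}\Gamma_n>x\Big)\le\frac{\mathbb E\Gamma_N'(\bar m_N)}x\le\frac{CN^{\gamma'/\gamma-1}}x .
$$
This is summable over $N=2^k$, and the Borel–Cantelli lemma applies.

**Part (ii):** Since $|\theta_\alpha|\le2/D_\alpha$, we have $|L_n(\alpha)|\le4\|f\|W_n(\alpha)^{1/2}$. Therefore
$$
\mathbb E\sup_{\mathcal A}\frac{|L_n|}{\bar M}\le Cm\sum_j\frac{(2^j/n)^{1/2}}{\max(2^j,\Lambda_m)}\le\frac{Cm}{\sqrt{n\Lambda_m}}\to0 .
$$
The term $U_n$ is handled by (4.3).

**Part (iii):** By Proposition 1, $V(\lambda\alpha_m^*)\le\lambda^{-2}V(\alpha_m^*)=o(m)$ and $V(\mu\alpha_m^*)\to\infty$. In the monotone cases, Lemma 3 gives $d(\lambda\alpha_m^*)\ge\lambda d(\alpha_m^*)\ge\lambda\kappa_0/m$. ∎

*Proof of Corollary 1.* Since $\operatorname{SCV}_n(\alpha_m',m)\le\operatorname{SCV}_n(\alpha_m^*,m)$,
$$
0\le M(\alpha_m',m)-M(\alpha_m^*,m)\le|e_n(\alpha_m')-e_n(\alpha_m^*)| .
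$$
Now apply (3.1). ∎

*Proof of Theorem 3.* We first give conditions that force failure, and then construct densities satisfying them.

**Step 1: Sufficient conditions.** Suppose $f$ is bounded, and consider sequences $n=n_k\to\infty$, $\alpha_k$, and $T=T_k$. With $m=m_{n_k}$, write
$$
\delta=s_{\alpha_k}(T),\qquad v_k=\frac{V(\alpha_k)}m,\qquad u_k=-\frac{\alpha_kV'(\alpha_k)}{2m}\le v_k,\qquad \sigma_k=\frac{T^{1/2}}{n\delta^2}.
$$
We claim that (i) and (ii) follow from these conditions as $k\to\infty$:

- (C1) $V(\alpha_k)\to\infty$, and $u_k\ge c_1v_k$ for a constant $c_1\in(0,1]$.
- (C2) $B(x\alpha_k)/(u_kx^2)\to1$ uniformly for $1/k\le x\le k$.
- (C3) $\delta^2\int_0^TD_{\alpha_k}^{-1}+\int_T^\infty\rho_{\alpha_k}=O(1)$.
- (C4) $T\to\infty$, $T/n\to0$, and $\sigma_k/v_k\to\infty$.

We first locate the optimum. Let $\Phi_k(x)=u_kx^2+V(x\alpha_k)/m$. Convexity of $V$ gives $V(x\alpha_k)/m\ge v_k-2u_k(x-1)$, so
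$$
\Phi_k(x)\ge\Phi_k(1)+u_k(x-1)^2,\qquad v_k\le\Phi_k(1)\le2v_k .
$$
Let $\bar x=2/\sqrt{c_1}$. By (C1), (C2) and monotonicity of $B$, we have $M(x\alpha_k,m)=\Phi_k(x)+o(v_k)$ uniformly for $0<x\le\bar x$. For $x>\bar x$, we have $M(x\alpha_k,m)\ge B(\bar x\alpha_k)\ge(4-o(1))v_k$. So, uniformly in $x>0$,
$$
\frac{M(x\alpha_k,m)}{M(\alpha_k,m)}\ge1+\frac{c_1}2\min\{(x-1)^2,1\}-o(1).\tag{4.4}
$$
In particular $\alpha_m^*/\alpha_k\to1$.

Next let $x$ range over a fixed compact interval in $(0,\infty)$ containing $1$. Uniformly there, $M(x\alpha_k,m)=O(v_k)$. By (4.2) and $m\le n$, also $L_n(x\alpha_k)-L_n(\alpha_k)=O_p(v_k)$ uniformly. To treat $U_n$, use
$$
|\theta_\alpha|\le\frac2{D_\alpha}\quad\text{for }|t|\le T,\qquad 0\le\theta_\alpha+\frac2{s_\alpha^2}\le\frac{3\rho_\alpha}{s_\alpha^2}\quad\text{for }|t|>T .
$$
With $S_k=\frac1{2\pi\alpha_k}\int_{|t|>T}t^{-2\nu}\Delta_n(t)\,dt$, these give
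$$
\sup_x\Big|U_n(x\alpha_k)+\frac{2S_k}x\Big|\le C\int_0^T\frac{|\Delta_n|}{D_{\alpha_k}}+\frac C{\delta^2}\int_T^\infty\rho_{\alpha_k}|\Delta_n| .
$$
By (C3), the right side has expectation $O(1/(n\delta^2))=o(\sigma_k)$. Therefore, uniformly in $x$,
$$
\frac{\operatorname{SCV}_n(x\alpha_k,m)-\operatorname{SCV}_n(\alpha_k,m)}{\sigma_k}=\frac{2S_k}{\sigma_k}\Big(1-\frac1x\Big)+o_p(1).
$$
By Lemma 5, $S_k/\sigma_k$ has a non-degenerate centered normal limit. The limiting function of $x$ is thus strictly increasing or strictly decreasing, each with probability $\frac12$. This proves (i).

A minimizer over a larger set either lies outside the window or minimizes over the window. In both cases $|\alpha_m'/\alpha_k-1|\ge\min\{1-\lambda,\mu-1\}-o_p(1)$. Then (4.4) gives (ii) with $c=c_1/4$.

**Step 2: One stage of the construction.** Let $\psi$ and $w_\varepsilon$ be the pdfs of Lemma 4, taking $p=1$ there for the classes $\mathcal G_0$ and $\mathcal G_0^\downarrow$. In this step $c$ and $C$ depend only on $p$, $\nu$ and $\psi$.

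Start from $g_1=f_1=\psi$. At stage $k\ge2$ we are given symmetric pdfs $g_{k-1}$ and $f_{k-1}$ with $\tilde g_{k-1}\ge0$, whose Fourier transforms vanish outside $[-t_k,t_k]$ for some $t_k\ge k^2$. Fix a weight $\beta=\beta_k\in(0,2^{-k}]$; Step 3 says how small it must be. Let $A=C_1k^{8p}\beta^{-4}$, where $C_1\ge1$ is a large constant. Define $T$ and $\varepsilon$, as functions of $n$, as follows.

| class | $T$ | $\varepsilon$ |
|---|---|---|
| $\mathcal G_0^\downarrow$ | $2t_k$ | $A/m$ |
| $\mathcal G_p^\downarrow$ | $\varepsilon^{-1/q}$ | $A/m$ |
| $\mathcal G_p$ | $m/A$ | $T^{-q}$ |
| $\mathcal G_0$ | $m/A$ | $n^{-2}$ |

With $k$ fixed, let $n\to\infty$ along a subsequence on which $m/n^\gamma\to\infty$. In all four cases, eventually $2t_k\le T\le n/k$, and
$$
\varepsilon T\to0,\qquad \frac{m\varepsilon^2}T\to0,\qquad \frac m{n\varepsilon T^{1/2}}\to\infty .\tag{4.5}
$$
In the first three cases the last quantity is a fixed multiple of $m^{1/\gamma}/n$. We take $n=n_k>n_{k-1}$ far enough along this subsequence for the inequalities below to hold.

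Set $\delta=\beta\varepsilon^{1/2}$ and $\alpha_k=\delta^2T^{-2\nu}$, and write $s(t)=s_{\alpha_k}(t)=\delta(|t|/T)^\nu$. For a frequency $\tau>a>0$ and $z\in[0,1]$, the function
$$\psi_{a,z}(x)=a\psi(ax)(1+z\cos\tau x)$$
is a pdf with Fourier transform $\tilde\psi(t/a)+\frac z2\tilde\psi((|t|-\tau)/a)$.

For the monotone classes, take $a=k^2\varepsilon T$, $\tau=T-2a$, and
$$
g_k(x)=(1-\beta)g_{k-1}(x)+\beta Tw_\varepsilon(Tx).
$$
For the other two classes, take $a\in(0,1)$ with $\tilde\psi(a)=\frac12$, define $\tau$ by $s(\tau)=\beta/k$, and take
$$
g_k(x)=(1-2\beta)g_{k-1}(x)+\beta Tw_\varepsilon(Tx)+\beta\psi_{1,1}(x).
$$
In all cases let
$$
f_k=(1-\beta)f_{k-1}+\beta\psi_{a,z},
$$
with $z$ to be chosen. For large $n$ we have $a\le1$. Also for large $n$, the interval $I=[\tau-a,\tau+a]$ lies in $[T/2,T]$ in the monotone cases, and $\tau\ge2T$ in the others. For the rest of this step, all quantities are computed from $(g_k,f_k)$.

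*The variance.* We have $\tilde g_k(t)\ge\beta\tilde w_\varepsilon(t/T)$, with equality on $[T/2,T]$. Splitting the integral at $(1-\varepsilon)T$ and using Lemma 4(b),
$$
\int_0^TD_{\alpha_k}^{-1}\le\frac{CT}{\beta^2}+\frac{C\varepsilon T}{\delta^2}\le\frac{CT}{\beta^2}.
$$
On $(T,\infty)$, $\tilde g_k$ vanishes, except on $[\tau-1,\tau+1]$ in the non-monotone cases. On that interval $s$ lies between constant multiples of $\beta/k$, so the interval adds at most $Ck^2/\beta^2\le CT/\beta^2$ to $V(\alpha_k)$. On $[T-3\varepsilon T,T-2\varepsilon T]$, both $\tilde g_k$ and $s$ lie between constant multiples of $\delta$, by Lemma 4(c). Proposition 1(i) now gives
$$
\frac{cT}{\beta^2}=\frac{c\,\varepsilon T}{\delta^2}\le-\alpha_kV'(\alpha_k)\le2V(\alpha_k)\le\frac{CT}{\beta^2}.\tag{4.6}
$$
By (4.5), for large $n$,
$$
\delta^2\int_0^TD_{\alpha_k}^{-1}+\int_T^\infty\rho_{\alpha_k}\le C\varepsilon T+2\le3,\qquad \frac{\sigma_k}{v_k}\ge\frac{cm}{n\varepsilon T^{1/2}}\ge k .\tag{4.7}
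$$

*The bias.* On $[0,\infty)$, $\tilde f_k$ is supported in $[0,t_k]\cup I$. On $[0,t_k]$ we have $\tilde g_k\ge c\beta$, so $s^2/\tilde g_k^2\le C\varepsilon\le k^{-2}$ for large $n$. On $I$,
$$
ck^{-4p}\le s^2/\tilde g_k^2\le Ck^{-2}.
$$
In the monotone cases this holds because Lemma 4(c) gives $ck\delta\le\tilde g_k\le Ck^{2p}\delta$ on $I$. In the others it holds because $\beta/4\le\tilde g_k\le\beta/2$ on $I$. It follows that for $0<x\le k$,
$$
(1+C/k)^{-2}\le\frac{B(x\alpha_k)}{x^2F(z)}\le1,\qquad F(z)=\frac1\pi\int_{[0,t_k]\cup I}\frac{s^4}{\tilde g_k^4}|\tilde f_k|^2 .\tag{4.8}
$$
The function $F$ is continuous, with $F(0)\le Ct_k\varepsilon^2$ and $F(1)\ge ck^{-8p}\beta^2a$.

By (4.6), $u_k$ lies between constant multiples of $T/(\beta^2m)$, and it does not depend on $z$. So $F(0)<u_k$ for large $n$, by (4.5). In all four cases $a\ge cAT/m$, so $F(1)\ge cC_1T/(\beta^2m)>u_k$ if $C_1$ is large enough. Choose $z$ with $F(z)=u_k$. This completes stage $k$.

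**Step 3: Passing to the limit.** The $f_k$ are bounded by $2\sup\psi$, and
$$\|g_k-g_{k-1}\|_{L_1}+\|f_k-f_{k-1}\|_{L_1}+\|f_k-f_{k-1}\|\le C\beta_k .$$
Hence $g_k\to g$ in $L_1$ and $f_k\to f$ in $L_1$ and $L_2$, where $g$ is a symmetric pdf and $f$ is a bounded pdf. Since $\prod_{j\ge2}(1-2\beta_j)>0$, we have $\tilde g\ge c\tilde g_k>0$ on $[-T_k/2,T_k/2]$ for every $k$. So $\tilde g>0$ everywhere.

In the monotone cases each $\tilde g_k$ is non-increasing on $[0,\infty)$, and so is $\tilde g$. In the moment cases $T=\varepsilon^{-1/q}$, so the $p$th absolute moment of $Tw_\varepsilon(T\cdot)$ is at most $CT^{-p}\varepsilon^{1/2-p}=C$. The moments of $\psi$ and $\psi_{1,1}$ are also bounded, so $g$ has a finite $p$th moment by Fatou's lemma. Thus $g\in\mathcal G$.

For fixed $k$, consider the six non-zero numbers
$$
V(\alpha_k),\quad V'(\alpha_k),\quad B(\alpha_k/k),\quad B(k\alpha_k),\quad \int_0^{T_k}D_{\alpha_k}^{-1},\quad 1+\int_{T_k}^\infty\rho_{\alpha_k}.
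$$
They are continuous functions of the pair of pdfs in $L_1\times L_2$. Indeed, $L_1$ convergence implies uniform convergence of Fourier transforms, and the bound $D_{\alpha_k}\ge c_k(1+t^{2\nu})$ holds uniformly near $g_k$, so dominated convergence applies.

We may therefore take the later weights $\beta_j$, $j>k$, so small that replacing $(g_k,f_k)$ by $(g,f)$ multiplies each of the six numbers by a factor in $[1-1/k,1+1/k]$. This places only finitely many upper bounds on each $\beta_j$, all known before stage $j$. Then (4.6)–(4.8) and $2t_k\le T\le n/k$ give (C1)–(C4) for $(g,f)$. For (C2) we also use that $B(x\alpha_k)/x^2$ is monotone in $x$.

Finally, for $\mathcal G_0^\downarrow$ the value $T_k=2t_k$ is known before $\beta_k$ is chosen, so we may require $\beta_k\le2^{-k}e^{-T_k^2}$. For $|t|>1$, both $|\tilde f(t)|$ and $|\tilde g(t)|$ are then at most $\sum_{k:\,T_k\ge|t|}\beta_k\le e^{-t^2}$. ∎

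*Proof of Theorem 1.* Sufficiency follows from Theorem 2(iii) and Corollary 1. Necessity follows from Theorem 3(ii). ∎

*Proof of Proposition 2.* We follow the proof of Theorem 2(i). On $\{\rho_\alpha<1/K\}$ we have $|\theta_\alpha||\tilde g|^2\le2\rho_\alpha\le8(1-\rho_\alpha)^2/K$. So truncation changes the mean of the criterion by at most $8B(\alpha)/K$, which is $o(M(\alpha,m))$ uniformly in $\alpha$.

Truncation adds at most $4\rho_{\alpha_1}\mathbf 1\{\rho_{\alpha_2}<1/K\}\le8\rho_{\alpha_1}(1-\rho_{\alpha_2})$ to the right side of (4.1). So (4.2) holds with $20$ in place of $4$.

Finally, $|\theta_\alpha|\mathbf 1\{\rho_\alpha\ge1/K\}\le2K|\tilde g|^2/D_\alpha^2$. We may therefore replace $\bar U_n(\alpha)$ by $\frac K\pi\int|\tilde g|^2D_\alpha^{-2}|\Delta_n|$, which is non-increasing in $\alpha$ and has mean at most $4KV(\alpha)/n$. This gives $\mathbb E\Gamma_n\le CKm\log m/n\to0$, and hence (3.1). The last claim follows as in Corollary 1, because $\alpha_m^*\in\mathcal A_m$ for large $m$ and $1/m=o(M(\alpha_m^*,m))$, by Proposition 1. ∎

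### 4.2 Lemmas

**Lemma 1.** *Let*
$$
\bar U_n(\alpha)=\frac1\pi\sum_{i=0}^1\int_\alpha^\infty\Big|\int\frac{t^{2\nu}\rho_a(t)^i}{D_a(t)^2}\Delta_n(t)\,dt\Big|\,da .
$$
*Then $\bar U_n$ is non-increasing, does not depend on $m$, and bounds $|U_n|$. For every $T>0$,*
$$
\mathbb E\bar U_n(\alpha)\le\frac Cn\Big\{\int_0^TD_\alpha^{-1}+\frac{T^{1/2}}{s_\alpha(T)^2}\Big\},
$$
*where $C$ depends only on $\nu$ and $\|f\|$.*

*Proof.* For $t\ne0$,
$$\theta_\alpha=-\int_\alpha^\infty2t^{2\nu}D_a^{-2}\{1-(1-1/m)\rho_a\}\,da,$$
so Fubini's theorem gives $|U_n|\le\bar U_n$.

For a real, even $u\in L_1\cap L_2$, the variable $\int u\Delta_n$ is the degenerate part of the U-statistic with kernel $\tilde u(y-y')$. Its second moment is at most $4n^{-2}\mathbb E\tilde u(Y_1-Y_2)^2$. We have $|\tilde u|\le\|u\|_{L_1}$, and the pdf of $Y_1-Y_2$ is bounded by $\|h\|^2\le\|f\|^2$. Hence
$$
\mathbb E\Big|\int u\Delta_n\Big|\le\frac Cn\min\{\|u\|_{L_1},\|u\|\}.
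$$
In the inner integral defining $\bar U_n$, apply the first bound on $|t|\le T$, and use $\int_\alpha^\infty t^{2\nu}D_a^{-2}\,da=1/D_\alpha$. Apply the second bound on $|t|>T$, where $t^{2\nu}D_a^{-2}\le a^{-2}t^{-2\nu}$ has $L_2$ norm at most $Ca^{-2}T^{1/2-2\nu}$. Integrating in $a$ completes the proof. ∎

**Lemma 2.** *Let $g\in\mathcal G_0^\downarrow$ or $g\in\mathcal G_p$. There are $\alpha_0>0$ and $C$ such that for each $\alpha\le\alpha_0$ there is $T>0$ for which, with $\delta=s_\alpha(T)$,*
$$
T+\int_0^TD_\alpha^{-1}\le CV(\alpha),\qquad d(\alpha)\le2\delta^2 .\tag{4.9}
$$
*If $g\in\mathcal G_p$, then $T$ can be chosen so that, in addition, for every $\eta>0$,*
$$
\delta^{-2}\le C_\eta+\eta V(\alpha)^q,\tag{4.10}
$$
*with $C_\eta$ independent of $\alpha$.*

*Proof.* If $g\in\mathcal G_0^\downarrow$, let $T$ solve $|\tilde g(T)|=s_\alpha(T)$. On $[0,T]$ we have $\frac12\le D_\alpha^{-1}\le2|\tilde g|^2D_\alpha^{-2}$, and $D_\alpha(T)=2\delta^2$. This gives (4.9).

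Now let $g\in\mathcal G_p$. Put $r=\lfloor p\rfloor$ and
$$
\omega(u)=u^{r+1}+2\,\mathbb E\min\{|uE|^r,|uE|^{r+1}\}.
$$
This is an increasing homeomorphism of $[0,\infty)$. The minimum is at most $|uE|^p$, so dominated convergence gives $\omega(u)=o(u^p)$ as $u\to0$. By Taylor's theorem, on any interval $J$ the function $\tilde g$ is within $\omega(|J|)$ of a complex polynomial $P$ of degree at most $r$.

We use the inequality of Remez (1936) in the following form. If $Q$ is a real polynomial of degree at most $N$ and $F\subset J$ has positive measure, then
$$\sup_J|Q|\le(4|J|/|F|)^N\sup_F|Q|.$$
Let $\xi=8^{-r}/4$. We claim that for $s>0$,
$$
\omega(|J|)\le\xi s\ \text{ and }\ \sup_J|\tilde g|\ge s\quad\Longrightarrow\quad\big|\{t\in J:|\tilde g(t)|\le\xi s\}\big|\le\tfrac12|J| .\tag{4.11}
$$
Otherwise $|P|\le2\xi s$ on half of $J$. The inequality for $Q=|P|^2$ would then give $\sup_J|\tilde g|\le\xi s+8^r\cdot2\xi s<s$.

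Let $\ell(s)=\omega^{-1}(\xi s)$ and $I_t=[t,t+\ell(s_\alpha(t))]$. Choose $t_0>0$ with $|\tilde g|\ge\frac12$ on $[0,t_0]$, and $\alpha_0$ with $s_{\alpha_0}(t_0)<\frac12$. Let $T$ be the first $t\ge t_0$ at which $\max_{I_t}|\tilde g|=s_\alpha(t)$. It exists by continuity.

Fix $t\in[t_0,T]$ and write $s=s_\alpha(t)$. Then $s\le\max_{I_t}|\tilde g|\le1$. So $|I_t|\le\ell(1)$, and $s\le s_\alpha\le Cs$ on $I_t$. The set $\{|\tilde g|<s\}\cap I_t$ is a proper, relatively open subset of $I_t$, so $\sup|\tilde g|=s$ on each of its components. Applying (4.11) to each component and summing,
$$
\big|\{|\tilde g|\le\xi s\}\cap I_t\big|\le\big|\{\xi s<|\tilde g|<s\}\cap I_t\big| .
$$
On the left-hand set $D_\alpha^{-1}\le s^{-2}$, and on the right-hand set $|\tilde g|^2D_\alpha^{-2}\ge cs^{-2}$. At points of $I_t$ where $|\tilde g|>\xi s$, we have $D_\alpha^{-1}\le C|\tilde g|^2D_\alpha^{-2}$ directly. Therefore
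$$
\int_{I_t}D_\alpha^{-1}\le C\int_{I_t}|\tilde g|^2D_\alpha^{-2}\qquad(t_0\le t\le T).\tag{4.12}
$$

The same inequality holds on $[0,t_0]$. Cover $[t_0,T]$ by finitely many consecutive intervals $I_t$ with $t\le T$, and sum, to get $\int_0^TD_\alpha^{-1}\le CV(\alpha)$. Since $D_\alpha\le2$ on $[0,T]$ and $|\tilde g(T)|\le\delta$, (4.9) follows.

On $I_T$ we have $D_\alpha\le C\delta^2$, so (4.12) gives $\ell(\delta)\delta^{-2}\le CV(\alpha)$. For any $C'$, we have $\ell(\delta)\ge C'\delta^{1/p}$ whenever $\delta$ is below some $\delta(C')>0$. As $2-1/p=2/q$, either $\delta^{-2}\le\delta(C')^{-2}$ or $\delta^{-2}\le(CV(\alpha)/C')^q$. This is (4.10). ∎

**Lemma 3.** *Let $g\in\mathcal G_0^\downarrow$, and put*
$$c_0=\inf_{t>0}\frac{1-|\tilde g(t)|^2}{\min(t^2,1)},\qquad\kappa_0=\frac{c_0}{2\cdot36^{\nu}}.$$
*Then $\kappa_0>0$, and for every $f$ we have $m\,d(\alpha_m^*)\ge\kappa_0$ for all large $m$.*

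*Proof.* We have $1-|\tilde g(t)|^2=\mathbb E\{1-\cos t(E-E')\}$ for an independent copy $E'$ of $E$. Fatou's lemma bounds the ratio defining $c_0$ from below near zero. Elsewhere it is bounded below because $|\tilde g|$ is continuous, is less than $1$, and tends to $0$. So $c_0>0$.

Let $\alpha=\alpha_m^*$, $s=s_\alpha$ and $D=D_\alpha$. Define $T$ and $\delta$ by $|\tilde g(T)|=s(T)=\delta$. By monotonicity, $\tilde g$ has no zeros and $d(\alpha)\ge\delta^2$. Since $\alpha\to0$, we have $T\ge1$ for large $m$. Define $\tau$ by $s(\tau)^2=c_0/(2m)$. It suffices to show that $\tau\le6T$, so suppose $\tau\ge2T$.

The derivative of $M(\cdot,m)$ vanishes at $\alpha$, which means that
$$
\int_0^\infty\frac{s^2|\tilde g|^2}{D^3}\Big\{s^2|\tilde f|^2-\frac{1-|\tilde h|^2}m\Big\}\,dt=0 .
$$
Because $|\tilde f|\le1$, the braces are at most $s(t)^2-c_0\min(t^2,1)/m$. This is non-positive on $[0,1]$, as $\alpha=s(1)^2\le c_0/(2m)$. It is at most $-s(\tau)^2$ on $[1,\tau]$. Hence
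$$
s(\tau)^2\int_T^{2T}\frac{s^2|\tilde g|^2}{D^3}\le\int_\tau^\infty\frac{|\tilde g|^2}{s^2}\le\frac{|\tilde g(\tau)|^2\,\tau}{s(\tau)^2}.
$$
On $[T,2T]$ we have $D\le2s^2$, $s\le2^\nu\delta$, and $|\tilde g|\ge|\tilde g(\tau)|$. So the left side is at least $s(\tau)^2|\tilde g(\tau)|^2T/(2^{4\nu+3}\delta^4)$. Since $s(\tau)/\delta=(\tau/T)^\nu$, we get $(\tau/T)^{4\nu-1}\le2^{4\nu+3}$, and so $\tau/T\le2^{7/3}<6$. ∎

Call a function *bell-shaped* if it is non-negative, even, and non-increasing on $[0,\infty)$. Convolutions of integrable bell-shaped functions are bell-shaped (Wintner, 1938).

**Lemma 4.** *There is a symmetric Schwartz pdf $\psi$ whose Fourier transform is bell-shaped and vanishes outside $(-1,1)$. For $p>\frac12$ and $0<\varepsilon\le\frac12$, there is a pdf $w_\varepsilon$ with these same properties such that*

(a) $\int|x|^pw_\varepsilon(x)\,dx\le C\varepsilon^{1/2-p}$;

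(b) $\int_0^{1-\varepsilon}\tilde w_\varepsilon(t)^{-2}\,dt\le C$;

(c) $cu^{1/2}\le\tilde w_\varepsilon(1-u)\le C\varepsilon^{1/2}(u/\varepsilon)^p$ *for* $2\varepsilon\le u\le1$.

*The constants do not depend on $\varepsilon$.*

*Proof.* For $\psi$, normalize the square of the inverse Fourier transform of a non-zero smooth bell-shaped function supported in $[-\frac12,\frac12]$.

Next, mix Fejér kernels to form
$$
P(x)=C_0\int_0^{1/2}\frac{1-\cos ax}{\pi a^2x^2}\,da=\frac{C_0}{\pi|x|}\int_0^{|x|/2}\frac{1-\cos v}{v^2}\,dv .
$$
For $C_0$ large, $\min(1,1/|x|)\le P(x)\le C\min(1,1/|x|)$. The function $P$ is the inverse Fourier transform of $\tilde P(t)=C_0\int_0^{1/2}(1-|t|/a)_+\,da/a$, which is integrable, bell-shaped, and supported in $[-\frac12,\frac12]$.

For $j\ge2$ and $\eta=2^{-j}$, let
$$
y_j(x)=\frac{\psi(\eta x)}{\psi(0)}\Big\{\frac{\sin((1-\eta)x)}{\pi x}+P(x)\Big\}\ge0 .
$$
Then $\int y_j\le Cj$ and $\int|x|^py_j\le C2^{jp}$. The transform $\tilde y_j$ is the convolution of $\mathbf 1_{[\eta-1,1-\eta]}+\tilde P$ with a smooth bell-shaped pdf on $[-\eta,\eta]$. So it is smooth and bell-shaped, vanishes outside $(-1,1)$, and is at least $1$ on $[0,1-2^{1-j}]$.

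Fix $p'\in(\frac12,p)$, let $J$ be the least integer with $2^{1-J}\le\varepsilon$, and put
$$
\pi_j=\min\big\{2^{-j/4},\ \varepsilon^{1/2}(2^{-j}/\varepsilon)^{p'}\big\},\qquad2\le j\le J .
$$
The integral of $\sum_j\pi_jy_j$ is at least $\pi_2\ge c$ and at most $C\sum_jj2^{-j/4}\le C$. Let $w_\varepsilon$ be this sum, normalized to be a pdf.

**Part (a):** The moment is at most $C\varepsilon^{1/2-p'}\sum_{j\le J}2^{j(p-p')}\le C\varepsilon^{1/2-p}$.

**Part (b):** The intervals $[1-2^{2-j},1-2^{1-j}]$, $2\le j\le J$, cover $[0,1-\varepsilon]$, and $\tilde w_\varepsilon\ge c\pi_j$ on the $j$th. Since $2^{-J}>\varepsilon/4$, the integral is at most
$$
C\sum_{j=2}^J\big\{2^{-j/2}+(2^{-j}/\varepsilon)^{1-2p'}\big\}\le C .
$$

**Part (c):** By monotonicity and (b), $(u-\varepsilon)\tilde w_\varepsilon(1-u)^{-2}\le C$, which gives the lower bound. All derivatives of $\tilde w_\varepsilon$ vanish at $1$, so the Taylor estimate used in Lemma 2 gives $\tilde w_\varepsilon(1-u)\le2u^p\int|x|^pw_\varepsilon$. Now use (a). ∎

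**Lemma 5.** *Suppose $f$ is bounded, and that $T\to\infty$ and $T/n\to0$ along a sequence. Then*
$$
\frac{nT^{2\nu-1/2}}{2\pi}\int_{|t|>T}t^{-2\nu}\Delta_n(t)\,dt
$$
*converges in distribution to a centered normal law with positive variance.*

*Proof.* We use Theorem 1 of Hall (1984), which states the following. Let $H_n$ be symmetric and square-integrable with $\mathbb E\{H_n(Y_1,Y_2)\mid Y_1\}=0$, and let $G_n(x,y)=\mathbb EH_n(Y_1,x)H_n(Y_1,y)$. If
$$
\frac{\mathbb EG_n(Y_1,Y_2)^2+n^{-1}\mathbb EH_n(Y_1,Y_2)^4}{\{\mathbb EH_n(Y_1,Y_2)^2\}^2}\to0,
$$
then $\sum_{i<j}H_n(Y_i,Y_j)$ is asymptotically normal with mean zero and variance $\frac12n^2\mathbb EH_n^2$.

Let $H(y)=\frac1{2\pi}\int_{|t|>1}t^{-2\nu}e^{ity}\,dt$, a bounded, even function in $L_2$. Let $\mathcal K$ be the operator on $L_2(h)$ with kernel $H(T(y-y'))$, and let $\Pi$ be the projection onto functions of mean zero. If $H_n$ is the kernel of $\Pi\mathcal K\Pi$, the statistic in the lemma equals
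$$nT^{1/2}\binom n2^{-1}\sum_{i<j}H_n(Y_i,Y_j).$$

The pdf of $Y_1-Y_2$ is bounded and continuous, with value $\|h\|^2$ at zero. So the squared Hilbert–Schmidt norm of $\mathcal K$ is asymptotic to $\|H\|^2\|h\|^2/T$. The Fourier transform of $H(T\cdot)$ is bounded by $1/T$, so the operator norm of $\mathcal K$ is at most $\sup h/T$.

Since $\mathcal K-\Pi\mathcal K\Pi$ has rank at most two, its Hilbert–Schmidt norm is $O(1/T)$. Therefore $\mathbb EH_n^2\sim\|H\|^2\|h\|^2/T$. Next, $G_n$ is the kernel of $(\Pi\mathcal K\Pi)^2$, so $\mathbb EG_n^2=O(T^{-3})$. Finally, $H_n$ is uniformly bounded, so $\mathbb EH_n^4=O(1/T)$. Hall's ratio is thus $O(1/T+T/n)$, and the limit is normal with variance $2\|H\|^2\|h\|^2$. ∎
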